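# A Short Proof for the Inference of Deterministic Context-Sensitive L-systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lindenmayer system (L-system) rewrites all letters of a word at once, and inductive inference asks for a system that produces an observed sequence of words. McQuillan, Bernard and Prusinkiewicz showed that deterministic context-sensitive L-systems can be inferred from consecutive words in polynomial time if the alphabet and context sizes are fixed, or if a matrix of window counts is invertible. For contexts on both sides, we obtain both results from one short matching procedure that never forms a matrix. The reason is that a word has one first position and one last position, which makes the matrix singular unless every word before the last is a single letter. If context is absent on one or both sides, the same procedure applies, but the invertible case also requires solving one linear system. All running times are within the original bounds.

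## 1 Introduction

An L-system describes growth by replacing every letter of a word simultaneously, step after step [1]. When the letters are read as drawing instructions, the words depict a developing structure such as a plant [2]. *Inductive inference* goes in the opposite direction: the first few words are known, and the productions are sought.

For deterministic context-free systems (D0L-systems), decidability is treated in [3], and an approach through letter counts and matrix inversion is due to Doucet [4]. McQuillan, Bernard and Prusinkiewicz [5] carried both methods over to productions with $k$ letters of left context and $l$ letters of right context. Suppose that the input has $m$ distinct letters, total length $S$ and maximum word length $q$. Let $r$ be the number of distinct *windows* (letters together with their contexts) that occur before the last word. Their main result has two parts.

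- **(A)** A compatible deterministic system can be found, or shown not to exist, in time $O(q^{(m+1)^{k+l+1}}(k+l)S)$. This is polynomial for fixed $m,k,l$ [5, Proposition 4, Corollaries 3 and 4].
- **(B)** If there are more than $r$ words, and the $r\times r$ matrix counting the windows of the first $r$ words is invertible, then there is at most one compatible choice of successors for these windows, and time $O((k+l)S+r^{2.376})$ suffices [5, Proposition 6, Corollary 5].

Their proof of (A) enumerates vectors of successor lengths and passes each one to a second algorithm, which works on a trie. Their proof of (B) adds growth matrices and fast matrix inversion. Later work on D0L-systems includes a genetic algorithm [6], NP-completeness for unbounded alphabets [7], and a reduction to the independent set problem [8]. We know of no other proof of (A) and (B).

This paper derives both parts from a single recursive procedure. Part (A) remains an exhaustive search, but choosing and checking successors become one pass. Part (B) has a different proof. For $k,l\ge1$, the columns of the windows that begin a word have the same sum as the columns of the windows that end a word. If the matrix is invertible, these two sets of columns coincide, so every word before the last has length one. The unchanged procedure then finishes in total time $O((k+l)S)$. Growth matrices, matrix inversion and the term $r^{2.376}$ all disappear.

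Both the inference problem and the matrix method of [5] take $k$ and $l$ to be positive. Its definition of a system also allows one of them to be zero, and it has a separate result for D0L-systems. We cover these cases as well. For them, our proof of (B) retains a matrix inversion.

The tools are familiar ones. Treating windows as letters is the higher block coding of symbolic dynamics [9], and it is implicit in the sliding window of [5]. The search is the usual backtracking for a pattern with variables, and the observation that the last variable has a forced length is also standard; see [10,11] for this problem. Linear relations among subword counts are classical and are used, for instance, in [12]. What appears to be new is their consequence for (B), given in Proposition 4.

## 2 Preliminaries

For an alphabet $V$, the set of words over $V$ is $V^*$, the empty word is $\varepsilon$, and the length of $w$ is $|w|$.

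Let $k,l\ge0$. A *deterministic $(k,l)$-system* $G=(V,\omega,P)$ has an axiom $\omega\in V^*$ and a set $P$ of productions $u<a>v\to x$. Here $a\in V$, $u,v,x\in V^*$, $|u|\le k$ and $|v|\le l$. No two productions share a *predecessor* $u<a>v$, and $x$ is called the *successor*.

A production is applicable to an occurrence of $a$ that is immediately preceded by $u$ and followed by $v$. Some production must be applicable at every position of every word. The one chosen has the longest left context and, subject to that, the longest right context. We write $w\Rightarrow w'$ if replacing each letter of $w$ by its chosen successor gives $w'$. The D0L-systems are the case $k=l=0$.

The system $G$ is *compatible* with $\varrho=(w_1,\dots,w_n)$ if $\omega=w_1\Rightarrow\cdots\Rightarrow w_n$. Put $m=|V|$, $S=\sum_i|w_i|$ and $q=\max_i|w_i|$.

The *window* at a position of a word is the triple $u<a>v$ consisting of the letter $a$ at that position, the $k$ letters before it and the $l$ letters after it. Where fewer letters are available, all of them are taken. Let $\widehat w$ be the sequence of the $|w|$ windows of $w$, from left to right. Let $\Delta$ be the set of windows occurring in $w_1,\dots,w_{n-1}$, and let $r=|\Delta|$. Windows can be identified with subwords of length $k+l+1$ of the padded words $\#^kw_i\#^l$, where $\#\notin V$. Therefore

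$$r\le(m+1)^{k+l+1}.\tag{1}$$

Time is measured on a random access machine, with letters numbered $1,\dots,m$. Letters absent from $\varrho$ play no role, so we assume $m\le S$.

We also assume that $n\ge2$ and that $w_1,\dots,w_{n-1}$ are nonempty. Indeed, $\varepsilon$ derives only itself. While reading the input, we can reject it if a nonempty word follows an empty one, and otherwise discard everything after the first empty word. This does not change $\Delta$, and a sequence of one word is trivial.

## 3 Inferring L-Systems

The problem to be solved is the following.

> **Inductive inference problem**: The input consists of context sizes $k,l\ge0$ and a sequence $\varrho$ of words over $V$. Produce a deterministic $(k,l)$-system compatible with $\varrho$, or report that there is none.

### 3.1 Reduction to One Equation

Take a new separator symbol $\diamond$, and set

$$U=\widehat w_1\diamond\widehat w_2\diamond\cdots\widehat w_{n-1}\diamond,\qquad W=w_2\diamond w_3\diamond\cdots w_n\diamond.$$

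A map $h:\Delta\to V^*$ is applied to $U$ symbol by symbol, with $h(\diamond)=\diamond$. Call $h$ a *solution* if $h(U)=W$. Since the image of a window contains no separator, this is equivalent to

$$h(\widehat w_i)=w_{i+1}\qquad(1\le i<n).\tag{2}$$

The solutions are what [5] calls the compatible $\Delta_{k,l}(\varrho)$-subset systems.

**Proposition 1.** *A deterministic $(k,l)$-system compatible with $\varrho$ exists if and only if a solution exists. In time $O((k+l+1)S)$, one can construct $U$ and $W$ with the windows numbered $1,\dots,r$. The same time suffices to turn a solution into a compatible system.*

*Proof.* The production chosen at a position depends only on the window there. Hence a compatible system defines a map $h$ satisfying (2).

Conversely, let $h$ be a solution. Take the axiom $w_1$ and the productions $z\to h(z)$ for $z\in\Delta$. Add $\varepsilon<a>\varepsilon\to a$ whenever this predecessor is missing. At each position of $w_1,\dots,w_{n-1}$, the production for its window has the longest possible context on both sides, so it is chosen. The system is therefore compatible by (2). It can be written down in the stated time because $r$, $m$ and $\sum_z|h(z)|$ are at most $S$.

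To number the windows, radix sort their padded forms, in $k+l+1$ passes of cost $O(S)$, and compare neighbours. □

### 3.2 Solving the Equation

**Proposition 2.** *Given $U$ and $W$, Algorithm 1 lists all solutions in time $O(q^rS)$.*

---

**Algorithm 1** Lists the solutions of $h(U)=W$

**Input:** the words $U$ and $W$.
**Output:** every solution $h$.

Set $h(\diamond)=\diamond$, leave $h$ undefined elsewhere, and call Match$(U,W)$.

```
Match(X, Y):
1: if X is empty then output h and return
2: write X = zX', where z is one symbol
3: if h(z) is defined then
4:     if Y = h(z)Y' for some Y' then Match(X', Y')
5: else
6:     for each factorization Y = xY' with x in V* do
7:         h(z) ← x;  Match(X', Y')
8:     make h(z) undefined
```

---

*Proof.* At every call, the part already removed from $W$ is the image of the part removed from $U$. When $X$ is empty, all $n-1$ separators of $W$ have been removed, so $Y$ is empty too. Thus every output is a solution. Conversely, let $g$ be a solution. As long as $h$ agrees with $g$, line 4 succeeds and line 6 offers the choice $x=g(z)$. Thus $g$ is output.

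Represent all words by pointers into $U$ and $W$. Along a path of the recursion, each call advances in $U$, each successful letter comparison advances in $W$, and a failed comparison ends the path. A path therefore costs $O(S)$, including any output. It branches at most once per window. For a window that first occurs in $\widehat w_i$, there are at most $|w_{i+1}|+1\le q+1$ choices. This gives time $O((q+1)^rS)$, which is already polynomial for fixed $m,k,l$.

It remains to replace $q+1$ by $q$. Call the matching of $\widehat w_i\diamond$ against $w_{i+1}\diamond$ *stage $i$*, and let $j_i$ be the number of windows that first occur in $\widehat w_i$. Then $j_i\le q$ and $\sum_i j_i=r$. Since $(1+1/q)^q<3$, each entry into stage $i$ gives at most $(q+1)^{j_i}<3q^{j_i}$ paths within that stage. Each of them costs $O(|w_i|+|w_{i+1}|)$.

At most $q^{j_i}$ of these paths complete the stage. This is clear if $j_i=0$. Otherwise, the condition $|h(\widehat w_i)|=|w_{i+1}|$ determines the last choice from the earlier ones, leaving at most $(q+1)^{j_i-1}$ paths. This number is $1$ if $q=1$, and it is less than $3q^{j_i}/(q+1)\le q^{j_i}$ if $q\ge2$.

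Stage $i$ is therefore entered at most $q^{j_1+\dots+j_{i-1}}$ times and costs $O(q^r(|w_i|+|w_{i+1}|))$ in total. Summing over $i$ gives the bound. □

Propositions 1 and 2, together with (1), give part (A).

**Corollary 1.** *For all $k,l\ge0$, the inductive inference problem can be solved in time $O((k+l+1)S+q^rS)$, which is polynomial when $m,k,l$ are fixed. If $k+l\ge1$, this time is $O(q^{(m+1)^{k+l+1}}(k+l)S)$.*

For $k=l=0$, the windows are just letters. If every letter occurs before the last word, Algorithm 1 lists all compatible D0L-systems. Multiplying the individual numbers of choices $|w_{i+1}|+1$ in the proof above also gives the D0L bound of [5, Proposition 2].

## 4 Speedups Using Window Counts

For $1\le s\le n-r$, let $T_s$ be the $r\times r$ matrix with rows indexed by $i=s,\dots,s+r-1$ and columns indexed by $z\in\Delta$. Its $(i,z)$ entry is the number of occurrences of $z$ in $\widehat w_i$. This is the matrix $T_{s,r}(\varrho)$ of [5], and the hypothesis of (B) is that $T_1$ is invertible. An empty word would give a zero row, so discarding empty words in Section 2 preserves this hypothesis.

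### 4.1 Context-Free and One-Sided Cases

We begin with the cases $k=0$ or $l=0$, which Section 4.2 does not use. The idea here is known. Equation (3) below results from summing the columns in the matrix equations of [4,5], and successor lengths also serve as the unknowns in [6]. As in [5], we count an arithmetic operation as one step and use the fact that a nonsingular $r\times r$ rational matrix can be inverted in $O(r^{2.376})$ such steps [13,14].

**Proposition 3.** *Let $k=0$ or $l=0$, and suppose that $T_s$ is invertible for a given $s$. Then there is at most one solution, and the inductive inference problem can be solved in $O((k+l+1)S+r^{2.376})$ steps.*

*Proof.* By (2), the lengths $\lambda(z)=|h(z)|$ of any solution satisfy

$$T_s\lambda=(|w_{s+1}|,\dots,|w_{s+r}|)^{\mathsf T}.\tag{3}$$

Build $T_s$ from $U$ in $O(S+r^2)$ steps, and compute the only rational vector $\lambda$ satisfying (3). Run Algorithm 1 with line 6 restricted to the word $x$ of length $\lambda(z)$, if there is one. No solution is lost. The recursion is now a single path, so it costs $O(S)$ and outputs at most one solution. Proposition 1 finishes the proof. □

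For $k=l=0$, this gives [5, Proposition 5]. If bit operations are counted instead, solving (3) by Gaussian elimination keeps the time polynomial [15, Section 3.3].

### 4.2 Two-Sided Case

With context on both sides, invertibility determines the lengths of the input words before the last.

**Proposition 4.** *Let $k,l\ge1$. If some $T_s$ is invertible, then each of $w_1,\dots,w_{n-1}$ is a single letter.*

*Proof.* Let $\alpha,\beta\in\{0,1\}^\Delta$ indicate the windows with empty left context and with empty right context, respectively. Since $k,l\ge1$, the left context is empty exactly at the first position of a word, and the right context is empty exactly at the last. Hence

$$T_s\alpha=(1,\dots,1)^{\mathsf T}=T_s\beta,$$

and so $\alpha=\beta$. For every $i<n$, the first window of $w_i$ belongs to $\Delta$ and has empty left context. It therefore has empty right context too, which means that $|w_i|=1$. □

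Part (B) follows, without the term $r^{2.376}$.

**Corollary 2.** *Let $k,l\ge1$, and suppose that some $T_s$ is invertible. Then there is at most one solution, and the algorithm of Corollary 1 solves the inductive inference problem in time $O((k+l)S)$.*

*Proof.* By Proposition 4, $U=z_1\diamond\cdots z_{n-1}\diamond$, where each $z_i$ is one window. A solution must have $h(z_i)=w_{i+1}$, so there is at most one. Any other choice in line 6 is a proper prefix of $w_{i+1}$, and the next call rejects it with a single comparison against $\diamond$. Thus stage $i$ is entered at most once and costs $O(1+|w_{i+1}|)$. Algorithm 1 takes time $O(S)$, and Proposition 1 accounts for the rest. □

The algorithm does not need to know $s$ or to test the hypothesis. The hypothesis can hold: for $\varrho=(a,b,ab)$, the matrix $T_1$ is the identity.

The assumption $k,l\ge1$ cannot be dropped from Proposition 4. For $\varrho=(a^2,a^3,a^4,a^5)$, with the windows suitably ordered,

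$$T_1=\begin{bmatrix}1&0&1\\1&1&1\\1&2&1\end{bmatrix}\ \text{ if }k=l=1,\qquad T_1=\begin{bmatrix}1&1\\2&1\end{bmatrix}\ \text{ if }k=0,\ l=1.$$

The first matrix has equal columns for the two end windows, whereas the second is invertible.

## 5 Conclusions and Future Directions

Inferring a deterministic $(k,l)$-system from consecutive words amounts to solving one equation $h(U)=W$. A left-to-right search solves it in polynomial time when the alphabet and context sizes are fixed. If $k,l\ge1$ and the matrix of window counts is invertible, the same search gives total time $O((k+l)S)$. If $k=0$ or $l=0$ and the matrix is invertible, one linear system removes all branching from the search.

Proposition 4 also shows that invertibility is a very restrictive hypothesis for two-sided contexts. Further relations among the columns are unavoidable. For $k,l\ge1$ and each $y\in V^{k+l}$, a word has as many padded windows beginning with $y$ as ending with $y$, since both numbers count the occurrences of $y$. A natural next step is to study inference under a rank condition that permits these relations, so that it can apply to growing sequences of words.

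## References

1. G. Rozenberg, A. Salomaa, The Mathematical Theory of L Systems, Academic Press, 1980.
2. P. Prusinkiewicz, A. Lindenmayer, The Algorithmic Beauty of Plants, Springer, 1990.
3. G. T. Herman, G. Rozenberg, Developmental Systems and Languages, North-Holland, 1975.
4. P. Doucet, The syntactic inference problem for D0L-sequences, in: L Systems, Springer, 1974, pp. 146–161.
5. I. McQuillan, J. Bernard, P. Prusinkiewicz, Algorithms for inferring context-sensitive L-systems, in: Unconventional Computation and Natural Computation (UCNC 2018), Springer, 2018.
6. J. Bernard, I. McQuillan, Techniques for inferring context-free Lindenmayer systems with genetic algorithm, arXiv:1906.08860.
7. C. Duffy, S. Hillis, U. Khan, I. McQuillan, S. L. Shan, Inductive inference of Lindenmayer systems: algorithms and computational complexity, Natural Computing 24 (2025) 591–601.
8. A. Lotfi, I. McQuillan, S. Rayan, A characteristic-graph reduction for deterministic L-system inference with classical and quantum-heuristic solvers, Research in the Mathematical Sciences 13 (2026), article 87.
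9. D. Lind, B. Marcus, An Introduction to Symbolic Dynamics and Coding, Cambridge University Press, 1995.
10. O. H. Ibarra, T.-C. Pong, S. M. Sohn, A note on parsing pattern languages, Pattern Recognition Letters 16 (2) (1995) 179–182.
11. F. Manea, M. L. Schmid, Matching patterns with variables, arXiv:1906.06965.
12. J. Karhumäki, A. Saarela, L. Q. Zamboni, On a generalization of Abelian equivalence and complexity of infinite words, arXiv:1301.5104.
13. J. R. Bunch, J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, Mathematics of Computation 28 (125) (1974) 231–236.
14. D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, Journal of Symbolic Computation 9 (3) (1990) 251–280.
15. A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
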